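# The Range of Error Levels on Which Order-Optimal Wavelet Denoising Can Dominate the Raw Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that $n$ wavelet coefficients are observed in independent noise with a known density, and that an estimator is judged by the average probability that its error in a coefficient exceeds $\varepsilon$. Its *safe range* is the largest $\mathcal E$ such that, for every signal and every $\varepsilon\le\mathcal E$, this probability is no larger than for the raw data. For every $n$ and every positive symmetric continuous density with a continuous negative derivative on $(0,\infty)$, only the raw data have an infinite safe range. For densities with tails of order $x^\alpha e^{-\theta x^\beta}$, under a bound on the logarithmic derivative that excludes a cusp at the mode, we find the largest safe range compatible with the optimal order of loss on a Lipschitz class. It is asymptotic to an explicit multiple of $(\ln n)^{1/\beta}$ if $\theta>0$ and $\beta>1$, and equals $\exp(2^{n+O(\ln n)})$ otherwise. A randomized thresholding rule attains both values.

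Kudryavtsev and Shestakov [1], developing a criterion of [2], measured the quality of wavelet thresholding in non-Gaussian noise by the average probability that the error in a coefficient exceeds a critical level. They found the order of this loss on Lipschitz classes, up to slowly varying factors, and the corresponding thresholds (for quadratic loss, see [3, 4]). The order of the loss alone, however, does not distinguish removing the noise from erasing the signal, because the zero estimator also attains it. Moreover, every fixed threshold makes errors more probable for some signals and levels. We therefore ask for how many levels at once an estimator of optimal order can be at least as good as the raw data, whatever the signal.

We answer this question for the tails considered in [1], under Conditions A and B below. All estimators, including randomized ones, are allowed. For tails lighter than exponential, the guarantee extends to an explicit multiple of the threshold of [1] and no further. For exponential and heavier tails, it extends to levels doubly exponential in the number of coefficients, and this is also sharp. No estimator other than the raw data has the guarantee at all levels. For logistic, Student, and Cauchy noise, among others, one rule with a doubly exponential guarantee has the optimal order on all Lipschitz classes.

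## 1. A MODEL FOR WAVELET COEFFICIENTS AND THE SAFE RANGE OF AN ESTIMATOR

A signal sampled at $2^J$ points has $n=2^J-1$ wavelet coefficients $\mu_{j,k}$, where $0\le j<J$ and $0\le k<2^j$. For a signal with Lipschitz exponent $\gamma>0$ and a sufficiently regular wavelet [5],

$$|\mu_{j,k}|\le C_f\,2^{J/2}\,2^{-j(\gamma+1/2)}.\tag{1}$$

We fix $C_f$, denote the set of vectors satisfying (1) by $\Theta_\gamma$, and put $\lambda=2\gamma/(2\gamma+1)$. With a single index, the model of [1] is

$$Y_i=\mu_i+W_i,\qquad i=1,\dots,n,$$

where the $W_i$ are independent copies of a variable $W$ with known density $h$. In statements not involving $\Theta_\gamma$, the integer $n$ need not have the form $2^J-1$. We write $H(x)=\mathsf P(W>x)$ for all real $x$.

**Condition A.** The density $h$ is even, positive, and continuous, and it has a continuous negative derivative on $(0,\infty)$.

**Condition B.** For some $\alpha\in\mathbf R$, $\theta\ge0$, and $\beta>0$,

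$$h(x)\asymp x^\alpha e^{-\theta x^\beta}\quad(x\ge1),\qquad |h'(x)|\le C\min\{x,\,1+\theta x^{\beta-1}\}\,h(x)\quad(x>0).$$

Condition A is assumed throughout. Under Condition B, the noise is *light* if $\theta>0$ and $\beta>1$, and *heavy* otherwise. If $\theta=0$, then $\alpha<-1$, and we set $\beta=1$. For $x\ge1$, we have $H(x)\asymp x^{1-\beta}h(x)$ if $\theta>0$ and $H(x)\asymp xh(x)$ if $\theta=0$. Also, for some $a\in(0,1]$,

$$H(x)+xh(x)\le Cx^{-a},\qquad yh(y)\le Cxh(x)\qquad(1\le x\le y).\tag{2}$$

An estimator $\hat Y$ is a measurable function of $Y$ and, possibly, of independent auxiliary variables. Its loss and its total excess over the raw data are

$$r(\mu,\varepsilon)=\frac1n\sum_{i=1}^n\mathsf P_\mu(|\hat Y_i-\mu_i|>\varepsilon),\qquad \Delta(\mu,\varepsilon)=n\,[r(\mu,\varepsilon)-2H(\varepsilon)].$$

Its *safe range* is

$$\mathcal E=\sup\{x\ge0:\ \Delta(\mu,\varepsilon)\le0\ \text{ for all }\mu\in\mathbf R^n,\ 0<\varepsilon\le x\}.$$

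Integration over $\varepsilon$ shows that $\hat Y$ is then at least as good as $Y$ for every loss $\sum_i\ell(|\hat Y_i-\mu_i|)$ with $\ell$ continuous, nondecreasing, and constant on $[\mathcal E,\infty)$.

Fix a critical level $\varepsilon_0>0$. A sequence of estimators is *order-optimal* on $\Theta_\gamma$ if

$$\sup_{\mu\in\Theta_\gamma}r(\mu,\varepsilon_0)=O(n^{-\lambda}).$$

This order cannot be improved. Indeed, (1) allows a number of order $n^{1-\lambda}$ of the coefficients to take the values $\pm2\varepsilon_0$. With independent random signs, each of them is missed with probability at least $H(2\varepsilon_0)$.

The zero estimator is order-optimal, but has $\mathcal E=0$. Hard and soft thresholding at a fixed $T>0$ also have $\mathcal E=0$: take all $\mu_i=T/2$ in the first case and all $\mu_i$ large in the second.

Domination of the raw data for a single loss is Stein's phenomenon [6]. It was extended to general losses in [7] and studied for non-Gaussian noise in [8, 9]. Thresholding rules that dominate the raw data for Gaussian noise and quadratic loss were constructed in [10].

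Simultaneous domination for all nondecreasing functions of the *Euclidean norm* of the error was introduced by Hwang [11], who showed that it occurs for certain multivariate Student distributions. Brown and Hwang [12] proved that it is impossible for standard Gaussian noise. Theorem 1 below is a coordinatewise counterpart of their result that needs no assumption on the tails. The other theorems measure how closely simultaneous domination can be approached.

For light noise, we define $T_*$ and $\mathcal E_*>T_*$ by

$$\theta T_*^\beta=\lambda\ln n,\qquad \theta\,[\mathcal E_*^\beta-(\mathcal E_*-T_*)^\beta]=\ln n.\tag{3}$$

Both are constant multiples of $(\ln n)^{1/\beta}$, and $T_*$ is the threshold found in [1].

The letters $c,C$ denote positive constants independent of $n$, $\mu$, and $\varepsilon$. The $e_i$ are the coordinate vectors, and $y_{-i}$ is $y$ without its $i$th coordinate. For $F\colon\mathbf R^n\to\mathbf R^n$, we set

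$$\|F\|=\sup_{i,y}|F_i(y)|,\qquad \operatorname{div}_\varepsilon F(y)=\sum_i[F_i(y+\varepsilon e_i)-F_i(y-\varepsilon e_i)].$$

## 2. UPPER BOUNDS FOR THE SAFE RANGE

We express the excess of an arbitrary estimator as the discrete divergence of a bounded vector field plus a nonnegative term. We then show that a large safe range forces this field to be small.

Write $\hat Y_i=Y_i+g_i$. Let $Q_{i,\mu}$ be the measure on pairs $(w,g)$ for which $h(w)\,dQ_{i,\mu}$ is the law of $(W_i,g_i)$ under $\mathsf P_\mu$. Its first marginal is Lebesgue measure, and $Q_{i,\mu+te_i}$ is its image under $w\mapsto w-t$. Put

$$p(s)=\sup_{i,\mu}Q_{i,\mu}(0\le w\le1,\ |g|\ge s)\le1.$$

By translation, $[0,1]$ can be replaced here by any interval of unit length.

*Long displacements.* Let $\kappa=2n/h(1)$, let $l_0$ be the least positive integer with $4\kappa H(l_0)\le1$, and let $B=6+2\kappa l_0$. Put $M=\lfloor\mathcal E\rfloor$, allowing $M=\infty$, and suppose that $M\ge\max(4,l_0)$.

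For an integer $1\le s\le M$, the inequality $\Delta(\mu,s)\le0$ reads

$$\sum_i\mathsf P(|W_i|\le s<|W_i+g_i|)\le\sum_i\mathsf P(|W_i+g_i|\le s<|W_i|).$$

On the left, keep one summand and restrict it to $0\le W_i\le1$ and $|g_i|\ge s+2$. On the right, split the range of $W_i$ into unit intervals. This gives

$$p(s+2)\le\kappa\sum_{l\ge0}h(s+l)p(l).\tag{4}$$

Sum (4) over $s=1,\dots,N$, where $N\le M$ is finite. We have $\sum_{s=1}^Nh(s+l)\le H(l)-H(l+N)$ and, by monotonicity,

$$\sum_{l>N}p(l)[H(l)-H(l+N)]\le p(N)\sum_{l=N+1}^{2N}H(l)\le\sum_{l=1}^Np(l)H(l).$$

Therefore,

$$\sum_{l=0}^Np(l)\le3+2\kappa\sum_{l=0}^Np(l)H(l)\le3+\kappa l_0+\frac12\sum_{l=0}^Np(l),$$

and so $\sum_{l\le M}p(l)\le B$.

If $M<\infty$, then (4) with $s=M-2$ gives $p(M)\le\kappa Bh(M-2)+\kappa H(2M-2)p(M)$. Hence $p(M)\le2\kappa Bh(M-2)$. In this case, we replace $g_i$ by $g_i\mathbf 1(|g_i|<M)$. At every level, this changes the excess by at most

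$$\omega=n(1+2h(0))\,p(M)\le Cn^2Bh(M-2).\tag{5}$$

If $M=\infty$, we leave the estimator unchanged and set $\omega=M\omega=0$. In both cases, we now have $|g_i|<M$ and $\sum_{l\ge0}p(l)\le B$.

*An identity for the excess.* Define the *flux* of the estimator by

$$F_i(\mu)=Q_{i,\mu}(w\le0<w+g)-Q_{i,\mu}(w+g\le0<w).$$

Each of the two terms is at most $\sum_lp(l)$, so $\|F\|\le B$.

Let $\chi(x)=\mathbf 1(x\notin(-\varepsilon,\varepsilon])$, and let $\Delta^*$ be the excess computed with $\chi$ in place of $\mathbf 1(|x|>\varepsilon)$. Since $H$ is continuous, approximating $\varepsilon$ from below shows that $\Delta^*\le\omega$ for $\varepsilon\le M$.

The $Q_{i,\mu}$-integral of $\chi(w+g)-\chi(w)$ equals $F_i(\mu+\varepsilon e_i)-F_i(\mu-\varepsilon e_i)$. Thus, for every $\varepsilon>0$,

$$\Delta^*(\mu,\varepsilon)=h(\varepsilon)\operatorname{div}_\varepsilon F(\mu)+D(\mu,\varepsilon),\tag{6}$$

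where

$$D(\mu,\varepsilon)=\sum_i\int[h(w)-h(\varepsilon)]\,[\chi(w+g)-\chi(w)]\,dQ_{i,\mu}.$$

The integrand is nonnegative because $h$ decreases in $|w|$.

*The remainder controls the flux.* Put $d(\varepsilon)=\sup_\mu D(\mu,\varepsilon)$. We claim that

$$\|F\|\le C\Big(\sqrt{d(4)}+\sum_{s=2}^{M}d(s)\Big).\tag{7}$$

For an integer $s\ge2$, we have $[h(1)-h(2)]\,p(s+2)\le d(s)$. Hence the pairs with $|g|\ge4$ contribute to $|F_i|$ at most

$$\sum_{l\ge0}p(\max(l,4))\le C\sum_{s=2}^Md(s).$$

Next, let $q$ be the $Q_{i,\mu}$-measure of the pairs with $|g|<4$ that contribute to $F_i(\mu+4e_i)$. For these pairs, $w$ and $w+g$ lie in $(0,8)$, and exactly one of them exceeds $4$. The integrand of $D(\mu,4)$ on them is $|h(w)-h(4)|\ge c|w-4|$. Since the marginal in $w$ is Lebesgue measure, $d(4)\ge cq^2/4$. This proves (7).

*Averaging over translations.* As in the Hunt–Stein argument, let $V$ be an independent random vector and use the displacement $g(Y+V)$ instead of $g(Y)$. The new estimator has measures $\mathsf EQ_{i,\mu+V}$ and flux $\bar F(\mu)=\mathsf EF(\mu+V)$. It again satisfies $\|\bar F\|\le B$, $\Delta^*\le\omega$ for $\varepsilon\le M$, (6), and (7).

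Let $\mathcal U=\{\pm e_1,\dots,\pm e_n\}$, so that

$$\operatorname{div}_\varepsilon\bar F(\mu)=\sum_{u\in\mathcal U}\langle u,\bar F(\mu+\varepsilon u)\rangle.$$

Take an integer $L\ge4$ with $L^{n+1}\le M$. For $0\le k\le n$, consider $V=t_1v_1+\dots+t_kv_k$. Here the $v_l$ are linearly independent differences of elements of $\mathcal U$, and the $t_l$ are independent and uniform on $[0,L^{n+2-l}]$. Let $b_k$ be the maximum of $\|\bar F\|$ over all choices of $v_1,\dots,v_k$, and set $b_{n+1}=0$. Thus $b_0=\|F\|$. We bound $b_k$ in terms of $b_{k+1}$.

Fix $v_1,\dots,v_k$, and call $u,u'\in\mathcal U$ equivalent if $u-u'=\sum_lc_lv_l$ for some real $c_l$. All these vectors are integral and have length at most $2$. Cramer's rule and Hadamard's inequality therefore give $|c_l|\le2^n$.

A shift by $\varepsilon c_l$ changes the density of $t_l$ by at most $2\varepsilon|c_l|/L^{n+2-l}$ in $L^1$. Hence, for equivalent $u,u'$ and $\varepsilon\le L^{n+1-k}$,

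$$|\bar F_i(\mu+\varepsilon(u-u'))-\bar F_i(\mu)|\le\zeta:=n2^{n+1}B/L.\tag{8}$$

For an equivalence class $\mathcal C$, put $\Phi_{\mathcal C}=\sum_{u\in\mathcal C}\langle u,\bar F\rangle$ and choose $u_{\mathcal C}\in\mathcal C$. By (6),

$$\operatorname{div}_\varepsilon\bar F(\mu-\varepsilon u_{\mathcal C})\le\omega':=\omega/h(L^{n+1}),\qquad 0<\varepsilon\le L^{n+1-k}.$$

Average this inequality uniformly over $\varepsilon$. The terms with $u\in\mathcal C$ are controlled by (8). If $u\notin\mathcal C$, then $u-u_{\mathcal C}$ is an admissible choice of $v_{k+1}$, so the averaged term has absolute value at most $b_{k+1}$. There are no such terms when $k=n$. We obtain

$$\Phi_{\mathcal C}(\mu)\le2n(b_{k+1}+\zeta)+\omega'.$$

The set $-\mathcal C$ is also a class, and $\Phi_{-\mathcal C}=-\Phi_{\mathcal C}$. The same bound therefore holds for $|\Phi_{\mathcal C}|$.

By (8), $\operatorname{div}_\varepsilon\bar F(\mu)$ differs from $\sum_{\mathcal C}\Phi_{\mathcal C}(\mu+\varepsilon u_{\mathcal C})$ by at most $2n\zeta$. Consequently,

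$$|\operatorname{div}_\varepsilon\bar F|\le6n^2(b_{k+1}+\zeta+\omega'),\qquad\varepsilon\le L.$$

For $\varepsilon>L$, we use $|\operatorname{div}_\varepsilon\bar F|\le2nB$. Put

$$\delta=\zeta+\omega'+M\omega+BH(L).$$

By (6), the averaged estimator satisfies $\sum_{s=2}^Md(s)\le Cn^2(b_{k+1}+\delta)$. If $\delta\le1$, then (7) and $b_{k+1}\le B$ give

$$b_k+\delta\le Cn^2B\sqrt{b_{k+1}+\delta}.$$

Iterating from $k=n$ down to $k=0$, we obtain

$$\|F\|\le(Cn^2B)^2\,\delta^{\,2^{-n-1}}.\tag{9}$$

*Infinite safe range.* If $\mathcal E=\infty$, then $\delta\to0$ as $L\to\infty$. Thus $F\equiv0$, and (6) gives $D\equiv0$. Taking all rational $\varepsilon$, we see that $|w+g|=|w|$ for $Q_{i,\mu}$-almost all pairs. The choices $\mu=0$ and $\mu=e_i$ give $|w+g|=|w|$ and $|w-1+g|=|w-1|$ almost everywhere with respect to $Q_{i,0}$. Together, these equalities force $g=0$. We have proved the following result.

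**Theorem 1.** *Under Condition A, for every $n\ge1$, an estimator with $r(\mu,\varepsilon)\le2H(\varepsilon)$ for all $\mu\in\mathbf R^n$ and all $\varepsilon>0$ coincides with $Y$ almost surely.*

*Finite safe range.* From now until the end of Section 4, Condition B is assumed and $n$ is sufficiently large. By (2), $B\le n^C$.

Suppose that $2^n\le\ln\mathcal E<\infty$, and take $L=\lfloor M^{1/(2n+2)}\rfloor$. Relations (2) and (5) give $\omega'\le n^CM^{-1/2}$ and $M\omega\le n^CM^{-a}$. Hence

$$\omega\le\delta\le n^C2^nL^{-a}\le L^{-a/2}.$$

By (6), $\Delta^*\ge-2nh(0)\|F\|$ at all levels. Approximating $\varepsilon$ from above, we see that the original estimator satisfies $\Delta\ge-\omega-2nh(0)\|F\|$. If $\Delta\le-1$ at even one point, then $\|F\|\ge c/n$. Now (9) gives $\ln L\le C2^n\ln n$, and so $\ln\mathcal E\le Cn2^n\ln n$.

*Light noise.* Here one large coefficient gives a much smaller bound. For an order-optimal estimator, there is an $i$ with $\mathsf P_0(|\hat Y_i|>\varepsilon_0)\le Cn^{-\lambda}$. Fix $s\in(0,1)$ and put $t=(1-s)T_*$. Since $h(t+1)=n^{-\lambda(1-s)^\beta+o(1)}$, the original estimator satisfies

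$$Q_{i,0}(t\le w\le t+1,\ |w+g|\le\varepsilon_0)\ge1/2.$$

Let $\varepsilon=b\mathcal E_*$ with a fixed $b>1$, and let $\mu=(\varepsilon+2\varepsilon_0)e_i$. All these pairs produce an error greater than $\varepsilon$. Thus $\Delta(\mu,\varepsilon)\le0$ requires

$$\tfrac12h(\varepsilon+2\varepsilon_0-t)\le2nH(\varepsilon),$$

which implies $\theta[\varepsilon^\beta-(\varepsilon-t)^\beta]\le(1+o(1))\ln n$. For small $s$, this contradicts (3). We summarize the two bounds.

**Theorem 2.** *Let Conditions A and B hold.*

*(i) For large $n$, every estimator with $r(\mu,\varepsilon)\le2H(\varepsilon)-1/n$ for at least one pair $(\mu,\varepsilon)$ has $\ln\mathcal E\le Cn2^n\ln n$, where $C$ depends only on $h$.*

*(ii) For light noise, every sequence of estimators that is order-optimal on $\Theta_\gamma$ has $\mathcal E\le(1+o(1))\mathcal E_*$.*

## 3. WEAK SHRINKAGE

We first construct an estimator with a small gain and a very large safe range. In Section 4, this gain will pay for the rare occasions on which thresholding is applied to an unsuitable signal.

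Let $z=O(\ln n)$ be a positive integer, and put

$$A=n^{1+2/a},\qquad\tau=(nA)^{-2},\qquad R=2^{2^{n-1-z}},$$

$$\bar\varepsilon=\min(\varepsilon,1),\qquad\nu(\varepsilon)=\bar\varepsilon\,h(\varepsilon).$$

Let $\mathcal E_1=R^{1/4}$ for heavy noise and $\mathcal E_1=\ln n$ for light noise. Throughout this section, $\varepsilon\le\mathcal E_1$. By Condition B,

$$|h'(x)|\le\Lambda\min(x,1)h(x),\qquad0<x\le\mathcal E_1+2,\tag{10}$$

with $1\le\Lambda\le\sqrt n$. For heavy noise, (10) holds for all $x>0$ with a constant $\Lambda$.

*One coefficient.* Let $\varphi$ be Lipschitz with $|\varphi|\le1/n$ and $|\varphi'|\le1/n$. Estimate $\mu_i$ by the root $x$ of $x+\varphi(x)=Y_i$. With $\varphi_\pm=\varphi(\mu_i\pm\varepsilon)$, the error probability is exactly $H(\varepsilon+\varphi_+)+H(\varepsilon-\varphi_-)$. We claim that

$$\big|H(\varepsilon+\varphi_+)+H(\varepsilon-\varphi_-)-2H(\varepsilon)+h(\varepsilon)(\varphi_+-\varphi_-)\big|\le C\Lambda\nu(\varepsilon)(\varphi_+^2+\varphi_-^2).\tag{11}$$

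Put $d=(\varphi_+-\varphi_-)/2$, $m=|\varphi_++\varphi_-|/2$, and $x=\varepsilon+d$. Then $|d|\le\bar\varepsilon/n$. By (10), $h\le Ch(\varepsilon)$ within distance $2/n$ of $\varepsilon$, and

$$|H(x)-H(\varepsilon)+dh(\varepsilon)|\le C\Lambda\nu(\varepsilon)d^2.$$

Further,

$$H(x+m)+H(x-m)-2H(x)=\int_0^m[h(|x-u|)-h(x+u)]\,du.$$

The integrand is nonnegative and at most

$$C\Lambda h(\varepsilon)\int_{|x-u|}^{x+u}\min(s,1)\,ds\le C\Lambda h(\varepsilon)\min(2xu,2u).$$

These estimates prove (11). In particular, the error probability differs from $2H(\varepsilon)$ by at most $3\nu(\varepsilon)/n$.

*A vector field.* We now solve a finite-difference version of Stein's differential inequality [13]. Let $Z=Z(y)$ be the number of $j$ with $|y_j|>A$, and let $Z_i$ be the same count with $j=i$ omitted. Put

$$t_l=\tau\,2^{-2^{(l-z)_+}},\qquad0\le l\le n-1.$$

Beyond the first $z$ large coordinates, each additional one squares $t_l/\tau$. This mirrors the repeated square root in the proof of (9).

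Let $[x]_b$ denote the point of $[-b,b]$ nearest to $x$. Define $S=S(y)>0$ and the field $v$ by

$$S=R^2+\frac1{2z}\sum_j\min(y_j^2,S),\qquad\tilde y_i=[y_i]_{\sqrt S},\qquad v_i(y)=\frac{\tilde y_i+R^2t_{Z_i}[y_i]_{2A}}{S}.$$

The part $\tilde y_i/S$ is a truncated James–Stein field as in [13], with a scale of Huber's type [14].

Division by $S$ shows that the equation has a unique root. Fewer than $2z$ coordinates have $y_j^2\ge S$, and

$$S=\min_{|\mathcal J|<2z}\frac{2zR^2+\sum_{j\notin\mathcal J}y_j^2}{2z-|\mathcal J|},$$

the minimum being attained on the set of these coordinates. It follows that $\sqrt S$ is at least $R$, is $1$-Lipschitz, and is nondecreasing in each $|y_j|$. Also, $|\partial_iS|\le2|\tilde y_i|$ wherever the derivative exists. Hence $\tilde y_i$ is nondecreasing and $1$-Lipschitz in $y_i$, and $|v_i|\le1$, $|\partial_iv_i|\le1$.

Fix $y$ and consider the segments $y+se_i$, $|s|\le\varepsilon$. On each of them, $S$ changes by a factor $1+O(\varepsilon/R)$. Since $\sum_i\tilde y_i^2\le2zS$, we have

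$$\sum_i\sup_{|s|\le\varepsilon}\tilde y_i(y+se_i)^2\le4zS+2n\varepsilon^2\le5zS.$$

At least $n-8z$ coordinates satisfy $|y_i|\le\sqrt S/2$. For them, $\partial_i\tilde y_i=1$ on the whole segment. Integrating

$$\partial_i(\tilde y_i/S)\ge(\partial_i\tilde y_i)/S-2\tilde y_i^2/S^2,$$

we find that the first part of $v$ contributes at least $n\varepsilon/S$ to $\operatorname{div}_\varepsilon v$.

In the second part, the increment of $[y_i]_{2A}$ is nonnegative. If $|y_i|\le A$, it is at least $2\bar\varepsilon$, and $Z_i=Z$. All the $t_{Z_i}$ are at most $t^*=t_{(Z-1)_+}$. Therefore, reading $(n-Z)t_Z$ as zero when $Z=n$,

$$S\operatorname{div}_\varepsilon v\ge n\varepsilon+2\bar\varepsilon R^2(n-Z)t_Z-CnA\varepsilon Rt^*,$$

$$S\sum_{i,\pm}v_i(y\pm\varepsilon e_i)^2\le Cz+CnA^2R^2(t^*)^2.$$

Subtract $\bar\varepsilon$ times the second inequality from the first. If $Z=n$, then $t^*=\tau/R$, and $n\varepsilon$ absorbs all negative terms.

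If $Z<n$, then $(t^*)^2\le\tau t_Z$ and $t^*\le\sqrt R\,t_Z$. Since $\varepsilon\le\bar\varepsilon R^{1/4}$, both terms containing $t^*$ are $o(\bar\varepsilon R^2t_Z)$, while $n\varepsilon$ absorbs $C\bar\varepsilon z$. In either case, at least $\bar\varepsilon R^2(n-Z)t_Z$ remains.

When $Z\le z$, we have $t_Z=\tau/2$ and $S\le2R^2+nA^2/z\le3R^2$. Thus, for all $y$,

$$\operatorname{div}_\varepsilon v(y)-\bar\varepsilon\sum_{i,\pm}v_i(y\pm\varepsilon e_i)^2\ge\frac{n\tau\bar\varepsilon}7\,\mathbf 1(Z\le z).\tag{12}$$

*The estimator.* Writing the $i$th argument of $v_i$ first, set

$$\varphi_i(x;y_{-i})=\frac1n\,\mathsf E\,v_i(x+W,y_{-i}).$$

Let $\hat Y_i^0$ be the root of $x+\varphi_i(x;Y_{-i})=Y_i$. The smoothing by $W$ and Jensen's inequality give

$$\mathsf E\,\varphi_i(\mu_i\pm\varepsilon;Y_{-i})=\frac1n\mathsf E\,v_i(Y\pm\varepsilon e_i),\qquad \mathsf E\,\varphi_i(\mu_i\pm\varepsilon;Y_{-i})^2\le\frac1{n^2}\mathsf E\,v_i(Y\pm\varepsilon e_i)^2.$$

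Apply (11) conditionally on $Y_{-i}$, sum over $i$, and use $C\Lambda\le n$ and (12). This yields the next theorem.

**Theorem 3.** *Under Conditions A and B, for large $n$, the excess of $\hat Y^0$ satisfies*

$$\Delta^0(\mu,\varepsilon)\le-\frac\tau7\,\nu(\varepsilon)\,\mathsf P_\mu(Z(Y)\le z)$$

*for all $\mu\in\mathbf R^n$ and $0<\varepsilon\le\mathcal E_1$. Moreover, the conditional error probability of $\hat Y_i^0$ given $Y_{-i}$ differs from $2H(\varepsilon)$ by at most $3\nu(\varepsilon)/n$.*

## 4. SAFE THRESHOLDING

Choose $0<\eta\le\min(\varepsilon_0/2,1/3)$ with $h(3\eta)\ge0.9\,h(0)$. For $T\ge1$, put

$$\rho_T(y)=\operatorname{sgn}(y)\max\{\min(|y|/2,\eta),\ |y|-T\}.$$

This function differs from soft thresholding by at most $\eta$. Its positive slope at the origin is needed for small error levels.

*The excess for one coefficient.* Let

$$\Delta_T(x,\varepsilon)=\mathsf P(|\rho_T(x+W)-x|>\varepsilon)-2H(\varepsilon),$$

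$$G_T(\varepsilon)=H(\varepsilon)-H(\varepsilon+T),\qquad\Gamma_T(\varepsilon)=\frac{H(\varepsilon-T)-H(\varepsilon)}{G_T(\varepsilon)}\ge1.$$

The generalized inverse of $\rho_T$ is $u+\varphi(u)$, where $\varphi(u)=u$ for $|u|<\eta$ and $\varphi(u)=T\operatorname{sgn}u$ for $|u|>\eta$. Hence the error is at most $\varepsilon$ exactly when

$$-\varepsilon+\varphi(x-\varepsilon-0)\le W\le\varepsilon+\varphi(x+\varepsilon+0).$$

Since $\varphi$ is nondecreasing and $|\varphi|\le T$, at most one end of this interval moves inward from $[-\varepsilon,\varepsilon]$, and by at most $T$. We obtain

$$\begin{aligned}
\Delta_T(x,\varepsilon)&\le\min\{\Gamma_TG_T,\ 2h(0)\varepsilon\}&&\text{for all }x,\\
\Delta_T(x,\varepsilon)&=-2G_T&&\text{if }|x|\le\varepsilon-\eta,\\
\Delta_T(x,\varepsilon)&\le-h(0)\varepsilon/4&&\text{if }|x|\le\eta/2,\ \varepsilon\le2\eta.
\end{aligned}\tag{13}$$

In the last case, the interval contains $[x-5\varepsilon/4,\,x+5\varepsilon/4]\subset[-3\eta,3\eta]$, whose probability is at least $2.25\,h(0)\varepsilon$.

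Next, for $\varepsilon,T\ge1$,

$$\Gamma_T(\varepsilon)\le C\,\frac{H(\varepsilon'-T)}{H(\varepsilon')}\le\frac C{H(\varepsilon)},\tag{14}$$

where $\varepsilon'=\varepsilon$ for light noise and $\varepsilon'=\min(\varepsilon,2T)$ for heavy noise. For light noise, this follows from $G_T\ge H(\varepsilon)-H(\varepsilon+1)\ge cH(\varepsilon)$. For heavy noise and $\varepsilon\le2T$, it follows from $G_T\ge H(\varepsilon)-H(3\varepsilon/2)\ge cH(\varepsilon)$. For heavy noise and $\varepsilon>2T$, the concavity of $x^\beta$ gives

$$\Gamma_T\le\sup_{x\ge T}\frac{h(x)}{h(x+T)}\le Ce^{\theta(2^\beta-1)T^\beta}\le C\frac{H(T)}{H(2T)}.$$

For heavy noise, concavity also gives $H(T)/H(x+T)\le Ce^{\theta(2^\beta-1)x^\beta}$ when $0\le x\le T$. This ratio is at most $1$ when $x<0$. Taking $x=\varepsilon'-T$ in (14), we get

$$\sup_{\varepsilon\ge1}\Gamma_T(\varepsilon)\le C_0T^{\alpha'}/H(T),\qquad C_0\ge1.\tag{15}$$

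Here $\alpha'=\alpha$ if $\theta>0$, $\beta=1$, and $\alpha>0$, and $\alpha'=0$ for all other heavy noises.

*The rule.* Let $\sigma\in(0,\eta)$ be a small constant, and let $K=\lceil K_0\ln n\rceil$ with a large constant $K_0$. Both are chosen below. In Section 3, take $z=24K$.

Fix a set $I$ of $m\ge n/2$ indices. Put $\pi(t)=(1+\sigma)\mathsf P(|\sigma+W|>t)$ and

$$X=\Big\lceil\,\sup_{t\ge0}\big(\#\{j\in I:|Y_j|>t\}-m\pi(t)\big)\Big\rceil\ge0.$$

Define $X_i$ in the same way, with $j=i$ omitted from the count and $m$ unchanged. Then $X-X_i$ and $Z-Z_i$ belong to $\{0,1\}$.

Let $\xi,\xi'$ be independent auxiliary integers in $[K,3K]$, each taking the value $l$ with probability proportional to $2^{-|l-2K|}$. Given an integer $\bar l\le\sigma n$ and thresholds $A\ge T_K\ge\dots\ge T_{\bar l}\ge1$, define

$$\hat Y_i=\begin{cases}\rho_{T_l}(Y_i)&\text{if }i\in I,\ \ l:=X_i+\xi\le\bar l,\ \ Z_i+\xi'\le3K,\\ \hat Y_i^0&\text{otherwise.}\end{cases}\tag{16}$$

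The statistic $X$ estimates the number of significant coefficients from below, in the spirit of [15]. Choosing a threshold from such a number resembles false discovery rate thresholding [16]. Adding noise to make a count insensitive to one observation is a device from [17].

Let $\mathcal E_0=R^{1/4}$ for heavy noise, and let $\mathcal E_0=b\mathcal E_*$ with a fixed $b\in(0,1)$ for light noise. We show that (16) has $\mathcal E\ge\mathcal E_0$ provided that, for $K\le l\le\bar l$ and $1\le\varepsilon\le\mathcal E_0$,

$$l\,\Gamma_{T_l}(\varepsilon)\le\begin{cases}\sigma n&\text{for heavy noise,}\\ n^{1-\delta}&\text{for light noise, with a fixed }\delta>0.\end{cases}\tag{17}$$

We use Chernoff's bounds in the following form. If $N$ is a sum of independent indicators, then

$$\mathsf P(N\ge(1+\sigma)\mathsf EN+K)\le e^{-\sigma K/2},\qquad\mathsf P(N\le(1-\sigma)\mathsf EN-K)\le e^{-\sigma K/2}.\tag{18}$$

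They follow from Markov's inequality for $(1+\sigma)^N$ and $e^{-\sigma N}$.

*Decomposition of the excess.* Fix any $\mu\in\mathbf R^n$ and $\varepsilon\le\mathcal E_0$. Put $P_z=\mathsf P(Z\le z)$ and

$$q_{i,l}=\mathsf P(X_i+\xi=l,\ Z_i+\xi'\le3K),\qquad q_l=\mathsf P(X+\xi=l,\ Z+\xi'\le3K).$$

For every integer $j$,

$$\mathsf P(\xi=j\pm1)\le2\mathsf P(\xi=j)+2^{-K},\qquad\mathsf P(\xi'\le j+1)\le3\mathsf P(\xi'\le j)+2^{-K}.$$

The events defining $q_{i,l}$ and $q_l$ both imply $Z\le z$. Conditioning on $Y$ therefore gives

$$\tfrac12q_l-6\cdot2^{-K}P_z\le q_{i,l}\le6q_l+6\cdot2^{-K}P_z.\tag{19}$$

The choice made for the $i$th coefficient in (16) does not depend on $Y_i$. Hence, by Theorem 3,

$$\Delta(\mu,\varepsilon)\le-\frac\tau7\nu(\varepsilon)P_z+\sum_{l=K}^{\bar l}\Sigma_l,\qquad\Sigma_l=\sum_{i\in I}q_{i,l}\Big[\Delta_{T_l}(\mu_i,\varepsilon)+\frac{3\nu(\varepsilon)}n\Big].\tag{20}$$

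Let $k(x)=\#\{i\in I:|\mu_i|>x\}$, and let $x_1\ge1$ be a constant specified below. By (13), the bracket in (20) is at most $-G$ for all but $k$ indices, and at most $\Gamma G$ for those $k$ indices, with the following values:

- If $\varepsilon\le x_1$, then $k=k(\eta/2)$ and $G=c_1\varepsilon$. The constants $c_1>0$ and $\Gamma\ge1$ depend only on $h,\eta,x_1$.
- If $\varepsilon>x_1$, then $k=k(\varepsilon-\eta)$, $G=G_{T_l}(\varepsilon)$, and $\Gamma=2\Gamma_{T_l}(\varepsilon)$.

In the second case, we used $G_{T_l}\ge h(\varepsilon)/(e\Lambda)\ge3\nu(\varepsilon)/n$, which follows from (10). In both cases, $\Gamma G\le CnA\nu(\varepsilon)$, by (17) and $G_{T_l}\le Ah(\varepsilon)$. Thus (19) yields

$$\Sigma_l\le q_lG\Big[6k\Gamma-\frac{m-k}2\Big]+Cn^2A\,2^{-K}\nu(\varepsilon)P_z.\tag{21}$$

Call $l$ *compatible* with $\mu$ if

$$(1-\sigma)\sum_{i\in I}\mathsf P(|Y_i|>t)\le m\pi(t)+l\quad\text{for all }t\ge0.$$

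We show that the bracket in (21) is nonpositive for compatible $l$, and that $q_l$ is negligible for the other $l$.

*Compatible values.* It suffices to prove $k\Gamma\le m/13$. Since $\mathsf P(|x+W|>t)$ is nondecreasing in $|x|$, compatibility gives

$$k(x)\,[H(t-x)+H(t+x)-2H(t)]\le m\Big[\frac{\pi(t)}{1-\sigma}-2H(t)\Big]+2l.\tag{22}$$

First let the noise be heavy and $\varepsilon>x_1$. Choose $x_1$ with $H(x_1-\eta)\le1/8$, and take $t=x=\varepsilon-\eta$. The bracket on the left of (22) is at least $1/4$. Since $\ln h$ is $\Lambda$-Lipschitz, $\pi(t)\le2(1+\sigma)e^{\Lambda\sigma}H(t)$ and $H(t)\le CH(\varepsilon)$. Hence $k\le C\sigma mH(\varepsilon)+8l$. By (14) and (17), $k\Gamma\le C\sigma m$.

Next let the noise be light and $\varepsilon>x_1$. Take $x=\varepsilon-\eta$ and $t=(1+s)\varepsilon$ with a fixed $s\in(0,1]$. For large $\varepsilon$, (22) gives

$$k\le\frac{12mH((1+s)\varepsilon-1)+4l}{H(s\varepsilon+1)}.$$

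By (14) and (17),

$$k\Gamma\le Cm\,\frac{H((1+s)\varepsilon-1)}{H(s\varepsilon+1)H(\varepsilon)}+\frac{8n^{1-\delta}}{H(s\varepsilon+1)}.$$

The first fraction tends to zero as $\varepsilon\to\infty$, because $(1+s)^\beta>1+s^\beta$. For $x_1<\varepsilon\le\ln\ln n$, take $s=1$, with $x_1$ so large that the first term is at most $m/26$. This choice of $x_1$ does not depend on $\sigma$, $b$, or $\delta$. For $\varepsilon>\ln\ln n$, take a fixed $s$ so small that $H(s\mathcal E_*+1)\ge n^{-\delta/2}$. In both ranges, the second term is $o(n)$, so $k\Gamma\le m/13$ for large $n$.

Finally, let $\varepsilon\le x_1$, for either type of noise. Take $t=1$ and $x=\eta/2$ in (22). The bracket on the left is a positive constant, and the right-hand side is at most $C\sigma m$. Again $k\Gamma\le C\sigma m$.

The constants above do not depend on $\sigma$. We now fix $\sigma$ so small that $k\Gamma\le m/13$ in every case.

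*Incompatible values.* The equality $X+\xi=l$ implies $X\le l-K$. Apply the second bound in (18) to the count at a point $t$ where compatibility fails. This gives $q_l\le e^{-\sigma K/2}$. We need such a bound relative to $P_z$.

If $\mathsf EZ\le12K$, then $P_z\ge1/2$ by Markov's inequality. If $\mathsf EZ>12K$, we use

$$(j+1)\mathsf P(Z=j+1)=\sum_i\mathsf P(|Y_i|>A)\,\mathsf P(Z_i=j)\ge(\mathsf EZ-j)\,\mathsf P(Z=j),$$

where the inequality follows from $\mathsf P(Z_i=j)\ge\mathsf P(Z=j,\ |Y_i|\le A)$. Thus $\mathsf P(Z=j+1)\ge2\mathsf P(Z=j)$ for $j<4K$, and $q_l\le\mathsf P(Z\le2K)\le2^{-2K}P_z$. In either case,

$$q_l\le2e^{-\sigma K/2}P_z.$$

Combining these estimates with (20) and (21), we obtain

$$\Delta(\mu,\varepsilon)\le\nu(\varepsilon)P_z\Big(-\frac\tau7+Cn^3Ae^{-\sigma K/2}\Big).$$

Both $A$ and $1/\tau$ are fixed powers of $n$. We choose $K_0$, depending only on $a$ and $\sigma$, so that $n^3Ae^{-\sigma K/2}=o(\tau)$. The right-hand side is then negative for large $n$. Hence (17) implies $\mathcal E\ge\mathcal E_0$.

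*The loss of the rule.* Suppose that $\max_i|\mu_i|\le n$ and $k(\sigma)+5K\le\bar l$. By (2), $\mathsf P(Z>0)\le C/n$.

Apply the first bound in (18) to the counts over those $j\in I$ with $|\mu_j|\le\sigma$. Do this at $t=0$ and at the at most $2n$ points where $m\pi(t)$ is a positive integer. By monotonicity between these points, $X\le k(\sigma)+K+1$ except with probability at most $C/n$.

Outside these two exceptional events, every $i\in I$ is thresholded with $T\ge T_{k(\sigma)+5K}$. If also $|\mu_i|\le\sigma$ and $|W_i|\le T$, then $|\hat Y_i|\le\eta$, and the error is at most $\varepsilon_0$. Therefore,

$$r(\mu,\varepsilon_0)\le\frac{n-m+k(\sigma)+C}n+2H(T_{k(\sigma)+5K}).\tag{23}$$

For a given $\Theta_\gamma$, let $I$ consist of the indices for which the right-hand side of (1) is at most $\sigma$. Take $\bar l=5K$ and all $T_l=T$, where $H(T)=n^{-\lambda}$. Then $n-m=O(n^{1-\lambda})$, and every $\mu\in\Theta_\gamma$ has $k(\sigma)=0$ and $\max_i|\mu_i|\le n$. By (23), the rule is order-optimal.

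For heavy noise, (17) follows from (15), since $T^{\alpha'}=n^{o(1)}$ and $\lambda<1$. Thus $\mathcal E\ge R^{1/4}$, and $\log_2\ln\mathcal E\ge n-z-4$.

For light noise, $T\sim T_*$. By (14), uniformly in $1\le\varepsilon\le b\mathcal E_*$,

$$\ln\Gamma_T(\varepsilon)\le\theta[\varepsilon^\beta-(\varepsilon-T_*)_+^\beta]+o(\ln n).$$

The expression in brackets is strictly increasing in $\varepsilon$, so (3) gives (17) for each $b<1$. The rule does not depend on $b$. Together with Theorem 2, this proves the main result.

**Theorem 4.** *Let Conditions A and B hold, and fix $\gamma,C_f,\varepsilon_0>0$. The randomized rule (16), with the parameters just chosen, is order-optimal on $\Theta_\gamma$.*

*(i) For light noise, its safe range satisfies $\mathcal E\sim\mathcal E_*$, with $\mathcal E_*$ defined by (3). Every order-optimal sequence of estimators has $\mathcal E\le(1+o(1))\mathcal E_*$.*

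*(ii) For heavy noise, its safe range satisfies*

$$\log_2\ln\mathcal E=n+O(\ln n).$$

*Every order-optimal sequence of estimators has $\mathcal E\le\exp(2^{n+C\ln n})$ for large $n$.*

For heavy noise with $\alpha'=0$, the class need not be known. Let $I$ contain all indices, and set

$$H(T_l)=\frac{C_0l}{\sigma n},\qquad\bar l=\Big\lfloor\frac{\sigma nH(1)}{C_0}\Big\rfloor.$$

Then $1\le T_l\le A$, and (15) gives (17). Inequality (23) bounds the loss by $C(k(\sigma)+\ln n)/n$. If $k(\sigma)+5K>\bar l$, the same bound holds trivially with a larger $C$. Since $k(\sigma)=O(n^{1-\lambda})$ on $\Theta_\gamma$, we arrive at the adaptive version.

**Theorem 5.** *Let Conditions A and B hold with heavy noise, excluding the case $\theta>0$, $\beta=1$, $\alpha>0$. For every $\varepsilon_0>0$, there are constants $\sigma,C>0$ and a randomized rule, depending only on $h$, $\varepsilon_0$, and $n$, such that $\log_2\ln\mathcal E=n+O(\ln n)$ and, for large $n$,*

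$$r(\mu,\varepsilon_0)\le C\,\frac{\#\{i:|\mu_i|>\sigma\}+\ln n}{n}\qquad\text{whenever }\max_i|\mu_i|\le n.$$

*In particular, this rule is order-optimal on $\Theta_\gamma$ for all $\gamma$ and $C_f$ simultaneously.*

## 5. EXAMPLES

For standard Gaussian noise, $\theta=1/2$ and $\beta=2$. Equations (3) give

$$T_*=\sqrt{\frac{4\gamma\ln n}{2\gamma+1}},\qquad\mathcal E_*=\Big(1+\frac1{4\gamma}\Big)T_*.$$

Thus an order-optimal estimator can be at least as good as the raw data, for all signals, at all levels up to asymptotically $1+1/(4\gamma)$ times the threshold of [1]. This factor cannot be increased.

For general light noise, the ratio $x=\mathcal E_*/T_*$ solves

$$x^\beta-(x-1)^\beta=1+\frac1{2\gamma}.$$

It tends to infinity as $\beta\downarrow1$. At $\beta=1$, the equation has no solution, and the doubly exponential regime begins.

Logistic noise has $\theta=\beta=1$, $\alpha=0$, and $|h'(x)|/h(x)=\tanh(x/2)$. Student noise with $d>0$ degrees of freedom has $\theta=0$ and $|h'(x)|/h(x)=(d+1)x/(d+x^2)$. Theorems 4(ii) and 5 apply to both. In particular, they apply to Cauchy noise, which has no mean.

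The behavior of the density at its mode matters. The Laplace density $h(x)=e^{-|x|}/2$ satisfies Condition A and violates Condition B only near zero. Give the $\mu_i$ independent priors with density $e^{-|x|/2}/4$. The posterior density $p(x\mid Y_i)$ is proportional to $e^{-|Y_i-x|-|x|/2}$. It is continuous and uniformly bounded, and its unique maximum is at $x=Y_i$.

If $\mathcal E>0$, average the inequality $\Delta\le0$ over the prior, divide by $2\varepsilon$, and let $\varepsilon\to0$. By dominated convergence,

$$\sum_i\mathsf E\,p(\hat Y_i\mid Y_i)\ge\sum_i\mathsf E\,p(Y_i\mid Y_i),$$

so $\hat Y=Y$ almost surely. Thus, for Laplace noise, every estimator other than the raw data has safe range zero, although the tails are of the same order as for logistic noise.

## REFERENCES

1. A. A. Kudryavtsev and O. V. Shestakov, Dokl. Math. **94** (3), 615–619 (2016).
2. J. Sadasivan, S. Mukherjee, and C. S. Seelamantula, in *Proceedings of ICASSP* (Florence, 2014), pp. 4249–4253; see also arXiv:1702.07869.
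3. D. L. Donoho and I. M. Johnstone, Ann. Stat. **26** (3), 879–921 (1998).
4. R. Averkamp and C. Houdré, Ann. Stat. **33** (5), 2164–2193 (2005).
5. S. Mallat, *A Wavelet Tour of Signal Processing* (Academic, New York, 1999).
6. W. James and C. Stein, in *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability* (Univ. California Press, Berkeley, 1961), Vol. 1, pp. 361–379.
7. L. D. Brown, Ann. Math. Stat. **37** (5), 1087–1136 (1966).
8. N. Shinozaki, Ann. Stat. **12** (1), 322–335 (1984).
9. M. Fathi, L. Goldstein, G. Reinert, and A. Saumard, "Relaxing the Gaussian assumption in shrinkage and SURE in high dimension," arXiv:2004.01378.
10. H. H. Zhou and J. T. G. Hwang, Ann. Stat. **33** (1), 101–125 (2005).
11. J. T. Hwang, Ann. Stat. **13** (1), 295–314 (1985).
12. L. D. Brown and J. T. Hwang, Ann. Stat. **17** (1), 252–267 (1989).
13. C. Stein, Ann. Stat. **9** (6), 1135–1151 (1981).
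14. P. J. Huber, Ann. Math. Stat. **35** (1), 73–101 (1964).
15. N. Meinshausen and J. Rice, Ann. Stat. **34** (1), 373–393 (2006).
16. F. Abramovich, Y. Benjamini, D. L. Donoho, and I. M. Johnstone, Ann. Stat. **34** (2), 584–653 (2006).
17. C. Dwork, F. McSherry, K. Nissim, and A. Smith, in *Theory of Cryptography* (Springer, Berlin, 2006), pp. 265–284.
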